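# Descriptive Event Queries without Prescribed Length, Window or Gap Sizes: Discovery over Sufficiently Large Alphabets

Claude

*Autonomous unpublished manuscript*

## Abstract

Kleest-Meißner, Sattler, Schmid, Schweikardt and Weidlich (ICDT 2022) showed how to compute a descriptive subsequence-query with wildcards and gap-size constraints (swg-query) from a sample of event traces. Their algorithm must be given the string length, the window size and all gap-size constraints. Its output is inclusion-minimal only among queries with these parameters.

We give an algorithm that finds the parameters itself, and whose output is inclusion-minimal among *all* swg-queries of sufficient support. It runs in polynomial time with an oracle for the matching problem. The guarantee holds if the type alphabet is infinite, is larger than the length $n$ of the longest trace, or reaches a threshold of order $\sigma^2\log^2 n$, where $\sigma$ is the number of types in the sample. Over smaller alphabets we obtain minimality within two subclasses: three types suffice for queries without closed blocks of variables, and two types suffice for queries without local upper bounds.

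In contrast, over an infinite alphabet, checking whether a given query is minimal in this sense is $\Pi_3^p$-complete.

**Keywords and phrases** event queries, descriptive patterns, gap-size constraints, query containment, polynomial hierarchy

## 1 Introduction

Event query discovery starts from traces recorded before some situation of interest, such as the failure of a job. It asks for a query that captures what these traces have in common. Kleest-Meißner et al. [7] formalised this task with swg-queries. Such a query consists of a string of $\ell$ types and variables, a window size $w$, and a tuple $c$ of bounds on the gaps between consecutive symbols.

The main result of [7], Theorem 3.4 there, is an algorithm that receives $(\ell,w,c)$ and returns a *descriptive* query. This query matches a prescribed share of the sample, and no strictly more specific query with the same $(\ell,w,c)$ does so. The user thus has to supply $2\ell$ numbers in advance, and the result need not be a tightest description of the sample.

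**Example 1.1.** Let the sample be $\{\mathsf{aab},\mathsf{aacb}\}$. The query $q=(\mathsf{ab},3,((1,1)))$ asks for $\mathsf a$ and $\mathsf b$ with exactly one event in between. It matches both traces and is descriptive for its own parameters. The query $q'=(\mathsf{aab},4,((0,0),(0,1)))$ also matches both traces, and it is strictly more specific. In a match of $q'$, the query $q$ uses the first $\mathsf a$ if the last gap is empty and the second $\mathsf a$ otherwise. So no single mapping from the positions of $q$ to those of $q'$ explains this containment.

The reason for fixing the parameters in [7] is that containment is then characterised by homomorphisms. Later work extends the discovery result to multi-dimensional traces, disjunctions, generalised gaps and intervals [5, 6, 8]. Schmid [12] points out that fixing the parameters is a strong restriction, and Frochaux and Kleest-Meißner [5] name containment under relaxed parameters as a long-term goal. The DISCES framework [11] aims at complete sets of event queries through a systematic search. Ryzhikov, Wolter and Zakharyaschev [10] compute and verify most specific temporal path queries of arbitrary length in polynomial time. Their queries have no variables or windows, and containment is again witnessed by a single mapping. To our knowledge, no earlier algorithm guarantees minimality among swg-queries with different windows and gap-size constraints.

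We call a query *globally descriptive* if it is minimal when all parameters may vary. Let $n$ be the length of the longest sample trace and $\sigma$ the number of types in the sample. Our results are as follows.

- We compute a globally descriptive swg-query whenever the alphabet $\Gamma$ has at least $\min\{n+1,\,O(\sigma^2\log^2 n)\}$ types (Theorem 3.4(a)). The additional types need not occur in the sample.
- For $|\Gamma|\ge3$ we do so within the class of *grounded* queries, which contains the running example $x\mathsf Ex\mathsf E$ of [7]. For $|\Gamma|\ge2$ we do so within the class of queries without local upper bounds (Theorem 3.4(b),(c)).
- The algorithm makes $O(L(L+\sigma+\log n))$ support tests, where $L\le n$ is the greatest length that a query of sufficient support can have. The bound in [7] is $O(\ell(\ell+\sigma))$ for one fixed parameter tuple. Under the same alphabet conditions, classes with a bounded number of repeated variables admit polynomial running time (Corollary 3.9).
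- In [7], the discovery algorithm also checks descriptiveness. Over an infinite alphabet, the global version of this check is $\Pi_3^p$-complete (Theorem 4.1).

The unrestricted class over small alphabets remains open.

Our first phase builds on Shinohara's algorithm [13] for Angluin's patterns [1], as revisited in [4] and adapted in [7]. In particular, starting from a string of maximal length is Shinohara's idea. The main new work is to show that tightening the gaps one at a time yields a semantically minimal query. Over small alphabets this is false (Example 3.7). We trace the failure to *closed blocks* of variables and construct words that avoid such blocks.

Section 2 provides a normal form, Section 3 presents and analyses the algorithm, Section 4 treats the checking problem, and Section 5 concludes.

## 2 Traces, Queries and Skeletons

We use the model of [7]. Let $\Gamma$ be a finite or infinite set of at least two *types*. A *trace* is a non-empty string over $\Gamma$. A *substitution* maps variables to variables or types and fixes all types. Let $s$ be a non-empty string of types and variables. An *occurrence* of $s$ in a trace $t$ is a pair $(\mu,e)$ of a substitution and a strictly increasing map with $\mu(s[i])=t[e(i)]$ for all positions $i$ of $s$.

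An *swg-query* $q=(s,w,c)$ has a window size $w$ and constraints $(c_i^-,c_i^+)$ for $1\le i<|s|$, where $c_i^-\le c_i^+$ and $|s|+\sum_i c_i^-\le w$. The values $w$ and $c_i^+$ may be $\infty$. We write $t\models q$ if some occurrence of $s$ in $t$, called a *witness*, satisfies
$$e(|s|)-e(1)+1\le w\qquad\text{and}\qquad c_i^-\le e(i+1)-e(i)-1\le c_i^+\ \text{ for all } i.$$
We write $q'\subseteq q$ if every trace over $\Gamma$ that matches $q'$ also matches $q$. We write $q'\equiv q$ if both inclusions hold, and $q'\subsetneq q$ if only the first does.

The *skeleton* $\mathrm{sk}(q)$ is obtained from $s$ by inserting $c_i^-$ new variables into the $i$th gap, for every $i$. The shortest traces matching $q$ are exactly the traces $\mu(\mathrm{sk}(q))$.

A position of a string is *free* if it carries a variable that occurs only once, and *essential* otherwise. Let $p_1<\dots<p_k$ be the essential positions of $s$. For $j<k$, the $j$th *slack* of an occurrence $(\mu,e)$ is
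$$e(p_{j+1})-e(p_j)-(p_{j+1}-p_j).$$
For a vector $d=(d_1,\dots,d_{k-1})$, let $\langle s,d,w\rangle$ be the query with string $s$, window $w$, constraint $(0,d_j)$ on the gap following $p_j$ for each $j<k$, and constraint $(0,0)$ elsewhere. We abbreviate $\langle s,(\infty,\dots,\infty),\infty\rangle$ to $\langle s\rangle$.

**Lemma 2.1.**

(a) We have $t\models\langle s,d,w\rangle$ if and only if $s$ has an occurrence in $t$ whose slacks $g_j$ satisfy $g_j\le d_j$ and $|s|+\sum_jg_j\le w$.

(b) Every query $q$ with window $w$ is equivalent to some $\langle\mathrm{sk}(q),d,w\rangle$ with $d_j\le w-|\mathrm{sk}(q)|$ for all $j$. If all $c_i^+$ are $\infty$, then $q\equiv\langle\mathrm{sk}(q),(\infty,\dots,\infty),w\rangle$.

*Proof.* Free positions may be mapped to arbitrary letters. So an occurrence can be changed by packing the free positions before $p_1$ and after $p_k$ tightly, and by distributing each slack at will among the gaps between $p_j$ and $p_{j+1}$. This gives (a).

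For (b), replace each constraint $(c_i^-,c_i^+)$ by $c_i^-$ new variables, each preceded by a gap $(0,0)$, followed by one gap $(0,c_i^+-c_i^-)$. The result is equivalent to $q$, has string $\mathrm{sk}(q)$, and has all lower bounds $0$. Let $d_j$ be the sum of its upper bounds between $p_j$ and $p_{j+1}$, and apply the observation above. By (a), values above $w-|\mathrm{sk}(q)|$ can be lowered to this number. ∎

In particular, $q\subseteq\langle\mathrm{sk}(q)\rangle$. We write $s\sqsubseteq s'$ if $h(s)$ is a subsequence of $s'$ for some substitution $h$. This relation is transitive and implies $\langle s'\rangle\subseteq\langle s\rangle$. The equal-length case of the next lemma is the argument behind [7, Theorem 2.3].

**Lemma 2.2.** Let $q'\subseteq q$, $s=\mathrm{sk}(q)$ and $s'=\mathrm{sk}(q')$. Then $|s|\le|s'|$. If $|s|=|s'|$ or $|\Gamma|\ge|s'|$, then $s\sqsubseteq s'$.

*Proof.* Every trace $\mu(s')$ matches $q$ and so contains an occurrence of $s$. Hence $|s|\le|s'|$.

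Suppose that $|s|=|s'|$. If $s[i]$ is a type and $s'[i]\ne s[i]$, or if $s[i]=s[j]$ and $s'[i]\neq s'[j]$, then two types suffice to choose a trace $\mu(s')$ without an occurrence of $s$. So neither happens, and $s[i]\mapsto s'[i]$ defines a substitution.

Suppose that $|\Gamma|\ge|s'|$. Every type $\gamma$ of $s$ appears in $s'$, since otherwise we could map all variables of $s'$ to a type other than $\gamma$. Choose $\mu$ injective on the symbols of $s'$, and let $(\nu,e)$ be an occurrence of $s$ in $\mu(s')$. Then $\mu^{-1}\circ\nu$ shows that $s\sqsubseteq s'$. ∎

**Definition 2.3.** A *closed block* of $s$ is a non-empty interval of positions such that

- its first and last positions are essential,
- it contains no type, and
- no variable occurs both inside and outside it.

A string is *grounded* if it has no closed block. A query is grounded if its skeleton is.

For example, $x\mathsf ax\mathsf b$ and $xyx\mathsf ay$ are grounded, whereas $\mathsf axx\mathsf b$ is not.

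Every closed block contains a repeated variable. An interval that contains an essential position and has the last two properties becomes a closed block when we *trim* the free positions off its ends. A non-empty intersection of closed blocks is a closed block. Hence the inclusion-minimal closed blocks are pairwise disjoint.

## 3 Discovery of Globally Descriptive Queries

Fix a *sample* $\mathcal S$, that is, a finite non-empty set of traces, and a threshold $0<\mathsf{sp}\le1$. A query is *supported* if at least $\mathsf{sp}\cdot|\mathcal S|$ traces of $\mathcal S$ match it. A *support test* decides this with $|\mathcal S|$ calls to a matching oracle.

Let $\Sigma$ be the set of types in $\mathcal S$, let $\sigma=|\Sigma|$, and let $n$ be the greatest length of a trace in $\mathcal S$. List the traces by decreasing length, and let $L$ be the length of the $\lceil\mathsf{sp}\cdot|\mathcal S|\rceil$th one. Every supported query has a skeleton of length at most $L$, and $\langle x_1\cdots x_L\rangle$ is supported.

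**Definition 3.1.** A query $q$ is *globally descriptive* with respect to a class $\mathcal Q$ if $q\in\mathcal Q$, $q$ is supported, and no supported $q'\in\mathcal Q$ satisfies $q'\subsetneq q$.

Definition 3.1 of [7] differs in that $q'$ must have the same $(\ell,w,c)$ as $q$.

As in [7], we allow the search to be restricted to a class, so that matching can be made tractable. For a set $\mathcal P$ of strings, let $\mathcal Q(\mathcal P)$ be the class of all queries whose skeleton is in $\mathcal P$. Let $\mathcal Q_{\rm win}(\mathcal P)$ be its subclass in which all $c_i^+$ are $\infty$.

**Definition 3.2.** A *step* changes a string by inserting one new variable, or by replacing all occurrences of a variable by a type or by another variable of the string. A set $\mathcal P$ is *stepwise* if it is closed under renaming variables and has the following property. Whenever $s,s'\in\mathcal P$, $s\sqsubseteq s'$, and $s'$ is not a renaming of $s$, some step turns $s$ into a string $s''\in\mathcal P$ with $s''\sqsubseteq s'$.

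The *weight* of a string is the number of its positions that are essential, first or last. The skeleton of a query of string length $\ell$ has weight at most $\ell$. Conversely, inner free positions can be absorbed into gap-size constraints. Up to equivalence, bounding the weight by $\ell$ is therefore the same as bounding the string length by $\ell$.

**Lemma 3.3.** The set of all strings is stepwise. So is every set defined by one or more of these conditions: weight at most $\ell$; at most $r$ repeated variables; grounded.

*Proof.* Let $h(s)$ be a subsequence of $s'$, where $s$ and $s'$ are in the set and are not renamings of each other. We choose a step as follows.

1. If $|s|<|s'|$, insert a new variable at a place where the subsequence skips a position of $s'$.
2. Otherwise, if $h$ maps a variable to a type or identifies a repeated variable with another variable, perform this replacement.
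3. Otherwise, $h$ only identifies variables on free positions. Choose a repeated variable of $s'$ created in this way, and identify the variables of $s$ at its first and last position.

In case 3, if $s'$ is grounded, we choose the variable so that an essential position of $s$ lies between those two positions. This is possible. Otherwise every new repeated variable would be confined to a maximal interval of free positions of $s$, and trimming such an interval would give a closed block of $s'$.

In all cases $s''\sqsubseteq s'$. Weight is monotone under $\sqsubseteq$, so $s''$ obeys the weight bound. The number of repeated variables of $s''$ is at most that of $s$ in cases 1 and 2, and at most that of $s'$ in case 3. Finally, if groundedness is required, our choices ensure that any closed block of $s''$ contains an essential position of $s$. It would then trim to a closed block of $s$, which is impossible. ∎

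### 3.1 An Algorithm for the Discovery Problem

The algorithm first determines the skeleton, then the gaps, and finally the window.

> **Algorithm 1.**
> *Input:* $\mathcal S$, $\mathsf{sp}$, and a start string $s_0\in\mathcal P$ with $\langle s_0\rangle$ supported. The default is $s_0=x_1\cdots x_L$.
>
> 1. Let $s:=s_0$. While some step, using types from $\Sigma$ only, turns $s$ into a string $s''\in\mathcal P$ with $\langle s''\rangle$ supported, let $s:=s''$.
> 2. Let $p_1<\dots<p_k$ be the essential positions of $s$. For $j<k$, let $d_j:=\sigma b$ if $p_j$ and $p_{j+1}$ lie in a common minimal closed block of length $b$, and $d_j:=\infty$ otherwise.
> 3. For $j=1,\dots,k-1$, lower $d_j$ to the least value for which $\langle s,d,\infty\rangle$ is supported.
> 4. Return $\langle s,d,w\rangle$ for the least $w$ for which this query is supported.

The *window variant* skips lines 2 and 3. It returns $(s,w,((0,\infty),\dots,(0,\infty)))$ for the least $w$ for which this query is supported.

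Put $\lambda=\lceil\log_2L\rceil$ and $K=2(\sigma+1)(\lambda+1)$.

**Theorem 3.4.** Let $\mathcal P$ be stepwise, and let $s_0\in\mathcal P$ be such that $\langle s_0\rangle$ is supported. Assume that $|s_0|=L$, as for the default start string, or that $|\Gamma|\ge L$. Every run of Algorithm 1, or of its window variant, returns a supported query contained in $\langle s_0\rangle$. Moreover:

(a) If $|\Gamma|\ge\min\{n+1,\,K^2+2\}$, the output of Algorithm 1 is globally descriptive with respect to $\mathcal Q(\mathcal P)$.

(b) If $|\Gamma|\ge3$ and the output of Algorithm 1 is grounded, it is globally descriptive with respect to $\mathcal Q(\mathcal P)$. In particular, this holds for every run if all strings of $\mathcal P$ are grounded.

(c) For every $\Gamma$ with $|\Gamma|\ge2$, the output of the window variant is globally descriptive with respect to $\mathcal Q_{\rm win}(\mathcal P)$.

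If $\mathcal P$ is the set of all strings, the comparison in (a) and (b) is with all swg-queries.

### 3.2 Correctness of the Algorithm

We have to show that a query contained in the output cannot have a larger slack bound than the output has. To this end we build a trace in which one gap is too long by one. The first lemma identifies the only way in which such a trace can still match.

**Lemma 3.5.** Let $q=\langle s,d,w\rangle$, let $d_j<\infty$, and put $p=p_j$ and $p'=p_{j+1}$. Let $A$ be a set of one or two types that contains the last type of $s[1..p]$ and the first type of $s[p'..|s|]$, as far as these exist. Let $\mu$ map all variables to one element of $A$. For a word $f$ of length $p'-p+d_j$ over $\Gamma\setminus A$, put
$$t=\mu(s[1..p])\;f\;\mu(s[p'..|s|]).$$

(a) The trace $t$ matches every $\langle s,d',w'\rangle$ with $d_j<d_j'\le w'-|s|$.

(b) Every witness for $t\models q$ maps into $f$ a closed block that contains $p$ or $p'$.

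*Proof.* Let $g=d_j+1$, so that $|t|=|s|+g$. The string $s$ has an occurrence in $t$ with $j$th slack $g$ and all other slacks $0$. This proves (a).

Let $(\nu,e)$ be a witness for $t\models q$. We have $i\le e(i)\le i+g$ for all $i$, and $f$ occupies the positions $p+1,\dots,p'+g-1$. Hence positions up to $p$ are mapped into $f$ or to its left, and positions from $p'$ on are mapped into $f$ or to its right.

The last type of $s[1..p]$, if there is one, does not occur in $f$. So all type positions of $s[1..p]$ are mapped to the left of $f$. For each $\gamma\notin A$, the part of $t$ left of $f$ has exactly as many letters $\gamma$ as $s[1..p]$ has. All these letters are therefore taken by type positions. The same holds to the right of $f$.

Consequently, no type position is mapped into $f$, and a variable with one occurrence in $f$ has all its occurrences in $f$. The positions mapped into $f$ form an interval. If it contained neither $p$ nor $p'$, then $e(p)=p$ and $e(p')=p'+g$, and the $j$th slack would be $g>d_j$. So it contains $p$ or $p'$, and trimming it gives the required closed block. ∎

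The second lemma provides words that avoid a given minimal closed block. It uses the ruler sequence in the manner of conflict-free colourings of intervals [3].

**Lemma 3.6.** Let $B$ be a minimal closed block of $s$ of length $b\le L$. There is an infinite word $u_B$ over $K$ letters in which the string $s[B]$ has no occurrence with all slacks at most $\sigma b$.

*Proof.* Note that $b\ge2$. Divide the positions of $u_B$ into *runs* of length $b-1$. Divide the runs into *groups* of $2(\sigma+1)$ consecutive runs, and number the groups $1,2,\dots$. The *level* of group $z$ is the greatest $h\le\lambda$ such that $2^h$ divides $z$. Fill the $i$th run of each group of level $h$ with the letter $(i,h)$. This uses $K$ letters.

Suppose that there is an occurrence with all slacks at most $\sigma b$. Consecutive essential positions are then mapped at distance at most $b-1+\sigma b$. A group has length $2(\sigma+1)(b-1)\ge(\sigma+1)b$. Hence the groups hit by essential positions are consecutive, and there are at most $b\le2^\lambda$ of them.

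Exactly one of these groups has the greatest level. Indeed, at most one has level $\lambda$, and between two groups of equal level below $\lambda$ lies a group of greater level. Choose a run of this group that is hit by an essential position. Its letter appears nowhere else in the groups that are hit. So every variable with an occurrence in this run has all its occurrences there. The positions mapped into the run thus trim to a closed block inside $B$ of length at most $b-1$. This contradicts the minimality of $B$. ∎

*Proof of Theorem 3.4.*

**The algorithm is well defined.** Line 1 terminates, because the length of $s$ never exceeds $L$ and every replacement removes a variable. Afterwards $\langle s\rangle$ is supported and $s_0\sqsubseteq s$.

We claim that $\langle s,d,\infty\rangle$ is supported after line 2. Take an occurrence of $s$ in a trace of $\mathcal S$ and a minimal closed block $B$ of length $b$. If the image of $B$ spans more than $\sigma b$ positions, then some type appears $b$ times among the first $\sigma b$ of them. Map $B$ to these $b$ positions instead, and map all its variables to that type. Since $B$ is closed, we still have an occurrence. The minimal closed blocks are disjoint, so we can treat all of them in this way. The resulting occurrence obeys $d$.

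No slack in a sample trace exceeds $n-|s|$. Hence line 3 ends with $d_j\le n-|s|$ for all $j$, and line 4 finds some $w\le n$. The output $q$, in either variant, is supported and contained in $\langle s_0\rangle$.

Now let $q'\subseteq q$ be a supported query of the class in question. We show that $q\subseteq q'$.

**The skeletons agree.** Let $s'=\mathrm{sk}(q')$. Then $|s|\le|s'|\le L$. By our assumption on $s_0$ and $\Gamma$, Lemma 2.2 gives $s\sqsubseteq s'$. Also, $\langle s'\rangle$ is supported, because it contains $q'$.

If $s'$ were not a renaming of $s$, some step would lead from $s$ to an $s''\in\mathcal P$ with $s''\sqsubseteq s'$. Then $\langle s''\rangle$ would be supported, its types would lie in $\Sigma$, and line 1 would not have stopped. So we may assume that $s'=s$.

Let $w'$ be the window of $q'$. In case (c), Lemma 2.1 shows that $q$ and $q'$ differ, up to equivalence, only in their windows. The choice of $w$ gives $w\le w'$, and we are done.

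**No slack bound of $q'$ is larger.** In cases (a) and (b), write $q'\equiv\langle s,d',w'\rangle$ with $d_j'\le w'-|s|$ for all $j$. Suppose that $d_j'>d_j$ for some $j$, and use the notation of Lemma 3.5. We choose $f$ so that no witness for $q$ can map a closed block containing $p$ or $p'$ into $f$. Then $t\models q'$ and $t\not\models q$, which contradicts $q'\subseteq q$.

- *The string $s$ is grounded and $|\Gamma|\ge3$.* The set $\Gamma\setminus A$ is non-empty, and any $f$ will do.
- *We have $|\Gamma|\ge n+1$.* Here $|f|\le(|s|-1)+(n-|s|)\le|\Gamma|-2$, so we can give $f$ pairwise distinct letters. No closed block can be mapped into $f$, since each contains a repeated variable.
- *We have $|\Gamma|\ge K^2+2$.* If $p$ lies in a closed block, the intersection of all closed blocks containing $p$ contains a minimal closed block $B$, and we let $u=u_B$. Otherwise let $u$ be constant. Define $u'$ from $p'$ in the same way. Identify the $K^2$ pairs of letters with distinct types outside $A$, and let $f[i]=(u[i],u'[i])$. A witness that maps a closed block containing $p$ into $f$ maps $B$ into $f$. By lines 2 and 3, its slacks in $B$ are at most $\sigma|B|$. Projecting to the first component contradicts Lemma 3.6. The second component excludes closed blocks containing $p'$.

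**Conclusion.** We now have $d'\le d$ in every entry. Suppose that $d_j'<d_j$. When line 3 treated $j$, all other entries were at least their final values, and so at least those of $d'$. Since $q'$ is supported, line 3 would have chosen a value of at most $d'_j$. Hence $d'=d$. Line 4 then gives $w\le w'$, and so $q\subseteq q'$. ∎

The alphabet condition in (a) cannot simply be deleted.

**Example 3.7.** Let $\Gamma=\{\mathsf a,\mathsf b,\mathsf c\}$ and $q^*=(xxx,\infty,((0,6),(0,0)))$. Let $\mathcal S$ consist of all traces of length at most $9$ that match $q^*$. Take $\mathsf{sp}=1$, the set of all strings, and the default start string.

Line 1 reaches $xxx$, up to renaming. Any seven letters contain three equal ones, so line 3 chooses $d_1\le4$. The sample trace $\mathsf{abcbcbcaa}$ then forces $d_2\ge1$ and $w\ge4$. So the output $q$ matches $\mathsf{aaba}$, which $q^*$ does not. On the other hand, every trace matching $q^*$ has a factor in $\mathcal S$ and therefore matches $q$. Hence $q^*\subsetneq q$.

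### 3.3 The Complexity of the Discovery Problem

**Theorem 3.8.** Algorithm 1 and its window variant can be implemented with $O(L(L+\sigma+\log n))$ support tests, polynomially many membership tests for $\mathcal P$, and polynomial additional time.

*Proof.* Let positions keep their identity during insertions. Each support test in line 1 attempts to do one of three things:

- insert a variable at a certain place;
- put a certain type on a certain position;
- give two positions the same variable.

We test support only after membership in $\mathcal P$ has been confirmed, and we record every attempt that lacks support. If the same attempt is made later, its result $s_2$ and the earlier result $s_1$ satisfy $s_1\sqsubseteq s_2$. So it lacks support again and can be skipped.

There are thus at most $(L+1)+L\sigma+\binom L2$ unsuccessful tests and at most $2L$ successful ones. Lines 3 and 4 need $O(L\log n)$ tests by binary search. Minimal closed blocks are found by inspecting all intervals. ∎

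Matching is in NP, so the discovery tasks of Theorem 3.4 for the sets in Lemma 3.3 are solvable in polynomial time with an NP oracle. By [7, Theorem 4.2], matching is in P for queries with a constant number of repeated variables. A string of weight at most $\ell$ has at most $\ell/2$ of them. This gives the following.

**Corollary 3.9.** Let $\mathcal P$ be a set from Lemma 3.3 with a constant bound on the number of repeated variables, or a constant bound $\ell\ge2$ on the weight. A globally descriptive query can be computed in polynomial time

- for $\mathcal Q(\mathcal P)$, if $|\Gamma|\ge\min\{n+1,K^2+2\}$;
- for $\mathcal Q(\mathcal P)$, if $|\Gamma|\ge3$ and all strings of $\mathcal P$ are grounded;
- for $\mathcal Q_{\rm win}(\mathcal P)$, if $|\Gamma|\ge2$.

## 4 The Complexity of the Checking Problem

The algorithm of [7] can be started from any query with the prescribed parameters, which turns it into a test for descriptiveness. Our start queries $\langle s_0\rangle$ have no window and no upper bounds between essential positions. We now show that arbitrary start queries cannot be allowed unless the polynomial hierarchy collapses. Throughout this section, $\Gamma$ is infinite and the class consists of all swg-queries.

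**Theorem 4.1.** Deciding whether a given query is globally descriptive is $\Pi_3^p$-complete. Computing a globally descriptive query contained in a given supported query is $\Sigma_3^p$-hard. Both lower bounds hold for $\mathsf{sp}=1$.

We use canonical traces, in the spirit of canonical databases [2] and of the canonical models for XPath containment [9]. Consider a query whose lower bounds are all $0$, which is no restriction by Lemma 2.1. A *generic trace* of this query is obtained in two steps. First, replace the variables injectively by new types. Then choose gap sizes that obey the constraints and the window, and fill the gaps with further, pairwise distinct, new types. Here "new" means absent from the sample and from all queries under consideration.

*Proof of the upper bound.* A query $q$ is not globally descriptive if and only if it is unsupported or there is a supported $q'\subsetneq q$. Lowering the window of $q'$ to at most $n$ preserves support and can only shrink $q'$. So we may guess $q'$ with window at most $n$ and of polynomial size. Its support is an NP condition.

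The inclusion $q'\subseteq q$ need only be tested on traces of length at most $n$, and only $n$ types outside the two queries are relevant. This is a $\Pi_2^p$ condition.

Now let $q$ be supported, so that $|\mathrm{sk}(q)|\le n$. If some trace matches $q$ but not $q'$, then so does the generic trace of $q$ with the gap sizes of a witness, since it maps letter by letter onto a factor of that trace. Shortening each gap longer than $n$ to length $n$ creates no new factor of length at most $n$, up to renaming new types. So there is a counterexample of polynomial length, and $q\not\subseteq q'$ is a $\Sigma_2^p$ condition. Altogether, the complement of our problem is in $\Sigma_3^p$. ∎

For the lower bounds we reduce from the truth of $\Phi=\exists X\,\forall Y\,\exists Z\,\varphi$ with $\varphi$ in 3-CNF, which is $\Sigma_3^p$-complete [14].

**Preparing the formula.** We make three changes that preserve the truth value.

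1. Add a variable $y_0$ to $Y$ and the literal $\neg y_0$ to every clause.
2. Replace each $y\in Y$ in these clauses by a new variable $y^*\in Z$, and add the clauses $y\vee\neg y^*$ and $\neg y\vee y^*$.
3. Add $x\vee\neg x$ for each $x\in X$, list every clause twice, and discard unused variables of $Z$.

Now each clause has at most four variables, at most one of them from $Y$. Moreover, $\varphi$ has a satisfying assignment that is $0$ on $Y$.

Let $m,r$ be new variables, $U=Y\cup\{m,r\}$ and $E=X\cup Z$. An assignment is *live* if it gives $(m,r)$ the values $(1,0)$. An assignment to $U\cup E$ is *valid* if it is live and satisfies $\varphi$, or if it is not live and gives all of $E$ the value of $r$.

**The traces.** For every $v\in U\cup E$ we use types $v^0$ and $v^1$. A *table* has a sequence $v_1\cdots v_\kappa$ of variables as its *scope*. It is a concatenation of *rows* $v_1^{i_1}\cdots v_\kappa^{i_\kappa}$, which we abbreviate to $i_1\cdots i_\kappa$. The symbol $\square$ denotes a *blank*, and each place for a blank has a type of its own.

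For $\beta:U\to\{0,1\}$, let $t_\beta=\#_0R_1\#_1\cdots R_N\#_N$. The markers $\#_i$ are distinct types, and the *sections* $R_i$ are the following, in a fixed order.

- For each $u\in U$, the *input section* $u^0u^1\square^{\beta(u)}$.
- For each ordered pair of distinct $u,v\in U$, a *pair table* with scope $uv$ and rows $00,01,11,10$.
- For each listed clause $C$, a *clause table*. Its scope is $m,r$, then the variable of $Y$ in $C$ if there is one, then the variables of $E$ in $C$. Its rows, in lexicographic order, are the live assignments satisfying $C$ and the non-live assignments giving its $E$-variables the value of $r$. The first row is all $0$ and the last row is all $1$.

For $x\in X$, both tables of $x\vee\neg x$ have the rows $000,011,100,101,111$. We *pad* the first of the two with three blanks before $100$ and three blanks after $101$.

Let $\mathbf0$ and $\mathbf1$ be the constant assignments to $U$, and let $\mathbf1_u$ be $1$ exactly at $u$. Obtain $t^*$ from $t_{\mathbf0}$ by replacing each padded table with $000,011,101,100,111$, without blanks. The sample is
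$$\mathcal S=\{t_{\mathbf0},t_{\mathbf1},t^*\}\cup\{t_{\mathbf1_u}:u\in U\},$$
and $\mathsf{sp}=1$. Its longest trace is $t_{\mathbf1}$, of length $n$.

**The query.** The query $q$ has window $n$ and the same markers as the traces.

- In the input section of $u$ it has the variable $u$, with gap $(0,1)$ before it and $(1,1)$ after it.
- In a table it has the scope, with gaps $(0,0)$ inside and $(0,\delta)$ on either side. Here $\delta$ is the length of the table in $t_{\mathbf1}$ minus the length of the scope.

All variables of $q$ are repeated. A witness in $t_\beta$ must give each $u\in U$ the value $u^{\beta(u)}$. Each scope begins with a variable of $U$, so it must be mapped onto a row. The witnesses in $t_\beta$ therefore correspond exactly to the valid extensions of $\beta$. The same holds for $t^*$ with $\beta=\mathbf0$. The only live assignment used in $\mathcal S$ is $\mathbf1_m$, which is $0$ on $Y$. Hence $q$ is supported.

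**Lemma 4.2.** If $\Phi$ is true, then there is a supported $q'\subsetneq q$.

*Proof.* Let $\xi$ be an assignment to $X$ that witnesses $\Phi$. Delete from $t_{\mathbf1}$ all blanks and, in the padded table of each $x$, the live row that disagrees with $\xi(x)$. Let $q'$ have the remaining string and window $n$. Each gap gets lower bound $0$ and, as its upper bound, its size in $t_{\mathbf1}$.

Every $t_\beta$ matches $q'$. So does $t^*$, since the gaps around a retained live row have size at most $3$ there and at least $3$ in $t_{\mathbf1}$.

In any match of $q'$, each input section is $u^0u^1$ followed by at most one letter. This defines an assignment $\beta$. Each table is at most as long as in $t_{\mathbf1}$ and contains all retained rows as factors. By the choice of $\xi$, the assignment $\beta$ has a valid extension that uses only retained rows. This extension gives a witness for $q$.

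So $q'\subseteq q$. The inclusion is strict because $\mathrm{sk}(q')$ is longer than $\mathrm{sk}(q)$. ∎

**Lemma 4.3.** Let $q'\subseteq q$ be supported. Then either $q'\equiv q$, or $\Phi$ is true and $|\mathrm{sk}(q')|>|\mathrm{sk}(q)|$.

*Proof.* We may assume that all lower bounds of $q'$ are $0$, so that its string $s'$ is its skeleton. Fix a witness $(\mu_t,e_t)$ for $q'$ in each $t\in\mathcal S$. If a variable has the same value under all $\mu_t$, replace it by that type. This preserves the witnesses and the length of $s'$, and can only shrink $q'$. It suffices to prove the claim for the resulting query.

Every generic trace of $q'$ matches $q$. So $s'$ contains all markers. Since $s'$ occurs in $t_{\mathbf0}$, it contains each marker once, in order, and it begins with $\#_0$ and ends with $\#_N$. Thus $s'$ is divided into sections. The generic trace with empty gaps shows that each section is at least as long as in $\mathrm{sk}(q)$.

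For $t\in\mathcal S$, let $G_t$ be the generic trace with the gap sizes of $e_t$. It maps letter by letter onto $t$, fixing the types of $s'$. All variables of $q$ are repeated, so a witness for $q$ in $G_t$ uses only essential positions of $s'$. Hence:

> $(*)$ For each $t\in\mathcal S$, some witness for $q$ in $t$ uses only positions $e_t(i)$ with $i$ essential in $s'$. All occurrences of one variable of $q$ are matched with the same symbol of $s'$.

The input section of $u$ in $s'$ has length exactly $2$, because of $t_{\mathbf0}$. Write it as $a_ua_u'$. Call $u$ *thin* if the position of $a_u'$ is free, and *thick* otherwise.

If $u$ is thin, then $(*)$ matches $u$ with $a_u$. So $a_u$ has the value $u^{\beta(u)}$ in each $t_\beta\in\mathcal S$.

If $u$ is thick, then $a_u'$ is the type $u^1$ or a repeated variable, so it is never mapped to a blank. The section is then mapped onto $u^0u^1$ in every sample trace. By our replacement of constant variables, it equals $u^0u^1$.

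**Case 1: some $u\in U$ is thin.** Let $v\in U\setminus\{u\}$, and consider the pair table with scope $uv$. By $(*)$ for $t_{\mathbf0}$, its section in $s'$ begins with $a_ua_v$. In $t_{\mathbf1_u}$, these symbols have the values $u^1$ and $v^0$. The only $v^0$ that follows a $u^1$ in the table is its last letter. So the section is exactly $a_ua_v$. By $(*)$ for $t_{\mathbf1}$, the symbol $a_v$ has the value $v^1$ there, so $v$ is not thick. Hence all of $U$ is thin, and all pair sections have length $2$.

Next consider a clause table. By $(*)$ for $t_{\mathbf0}$, its section in $s'$ begins with $a_ma_r$, followed by $a_y$ if the clause contains some $y\in Y$. In $t_{\mathbf1}$ these symbols have the values $m^1r^1$ or $m^1r^1y^1$. By the lexicographic order of the rows, the leftmost occurrence of this subsequence ends at the second or third letter of the last row, respectively. So the section is no longer than the scope.

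It follows that $|s'|=|\mathrm{sk}(q)|$, and Lemma 2.2 gives $s'=h(\mathrm{sk}(q))$ for some substitution $h$. By $(*)$, each $e_t$ agrees with a witness for $q$ on the positions of $q$. For $v\in U\cup E$, the symbol $h(v)$ thus has the value $v^0$ in $t_{\mathbf0}$ and $v^1$ in $t_{\mathbf1}$. So the symbols $h(v)$ are distinct variables. The remaining symbols $a_u'$ occur only once. Therefore $s'$ is a renaming of $\mathrm{sk}(q)$.

Finally, the embeddings $e_t$ attain all bounds of $q$:

- the gap after a scope has size $\delta$ in $t_{\mathbf0}$;
- the gap before a scope has size $\delta$ in $t_{\mathbf1}$ for a clause table, and in $t_{\mathbf1_u}$ for the pair table $uv$;
- the gaps before the input variables, and the window, attain their bounds in $t_{\mathbf1}$.

The bounds of $q'$ are therefore at least those of $q$, and $q\subseteq q'$.

**Case 2: all of $U$ is thick.** By $(*)$ for $t_{\mathbf0}$ and $t_{\mathbf1}$, the pair section $uv$ of $s'$ contains the four types $u^0,u^1,v^0,v^1$. Hence $|s'|>|\mathrm{sk}(q)|$.

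For any live $\beta$, let $G_\beta$ be the generic trace with the gap sizes of $e_{t_{\mathbf1}}$, except that the last gap of the input section of each $u$ has size $\beta(u)$. These sizes obey the constraints of $q'$, since none has increased. The trace $G_\beta$ matches $q$ and maps letter by letter onto $t_\beta$. A witness for $q$ in $G_\beta$ thus yields an extension $\alpha_\beta$ of $\beta$ that satisfies $\varphi$.

It remains to show that $\alpha_\beta(x)$ does not depend on $\beta$ for $x\in X$. Suppose that $\alpha_\beta(x)=0$ and $\alpha_{\beta'}(x)=1$. Let $a$ and $a'$ be the symbols of $s'$ matched with $x$ in $G_\beta$ and $G_{\beta'}$, respectively. In both traces, $m$ and $r$ are matched with the types $m^1$ and $r^0$, and the tables have the same layout as in $t_{\mathbf1}$. There, row $100$ precedes row $101$. So both sections of $s'$ that belong to $x\vee\neg x$ contain the subsequence
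$$m^1\,r^0\,a\;m^1\,r^0\,a'.$$
In $t^*$, each of the two tables has exactly two live rows, and they are adjacent. This forces $a$ onto the last letter of the first live row. That letter is $x^1$ in the modified table and $x^0$ in the other, a contradiction.

So all $\alpha_\beta$ agree on $X$, and $\Phi$ is true. ∎

*Proof of the lower bounds in Theorem 4.1.* The construction takes polynomial time. By Lemmas 4.2 and 4.3, the query $q$ is globally descriptive if and only if $\Phi$ is false.

Let $q'\subseteq q$ be any globally descriptive query. If $\Phi$ is false, then $q'\equiv q$, and the two skeletons have equal length by Lemma 2.2. If $\Phi$ is true, then $q'\not\equiv q$ by Lemma 4.2, and $\mathrm{sk}(q')$ is longer by Lemma 4.3. So the length of $\mathrm{sk}(q')$ decides $\Phi$. ∎

## 5 Practical Considerations and Concluding Remarks

Over a sufficiently large alphabet, the parameters $(\ell,w,c)$ need not be supplied by the user. Polynomially many support tests determine them, and the result cannot be improved by any other choice. The alphabet condition holds automatically when types come from an unbounded domain, as job or machine identifiers do.

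For a small alphabet with at least three types, one can run Algorithm 1 without restriction from the default start string and inspect the result. If it is grounded, Theorem 3.4(b) certifies it against all swg-queries. Users who prefer short queries can bound the weight. Our results are theoretical, and we have not evaluated the algorithm experimentally.

Two questions remain open. The first is whether a globally descriptive query for the unrestricted class can be computed with polynomially many matching calls over every finite alphabet. Example 3.7 shows only that Algorithm 1 does not achieve this. The second is whether the matching oracle can be avoided when no start string is prescribed. The reduction from matching in [7] relies on fixed parameters and does not settle this.
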